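# Minimal-Norm Univariate Two-Layer Classification: Global Optimality on All Datasets and the Price of Removing the Skip Connection

Claude

*Autonomous unpublished manuscript*

## Abstract

Drabik et al. (2026) proved, under a sign assumption on the dataset, that a free affine skip connection makes every KKT point of minimal-norm univariate ReLU classification globally optimal. We strengthen their theorem in three ways. First, we remove the assumption. With penalized biases the minimizer remains unique, although its outer kinks may move, and we determine it explicitly. Second, we extend global optimality, uniqueness, and optimal sparsity to all higher integer powers of the ReLU. This needs no condition when biases are free, and only a bound on the range of the inputs when they are penalized. Third, we determine how bad a KKT point can be without the skip connection. With free hidden and output biases, the worst ratio to the optimal cost is exactly 3. With no output bias and inputs in $[-1,1]$, the worst cost has the order of the square of the optimum, whether or not the hidden biases are penalized. Both lower bounds hold for local minimizers.

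## 1 Introduction

Neural networks are trained under norm control, explicitly through weight decay or implicitly through the optimizer. For homogeneous classifiers, the general theory only guarantees that gradient flow approaches a KKT point of a norm minimization problem (Lyu and Li, 2020; Ji and Telgarsky, 2020), and such a point need not be even locally optimal (Vardi et al., 2022). It therefore matters when KKT points are optimal, and how much they lose otherwise.

For univariate two-layer ReLU networks, Drabik et al. (2026, Theorem 1) described the optimal classifiers and proved that all KKT points are optimal when a free affine skip connection is present. They assume at least three label switches, with the first two same-label segments negative and the last two positive. This excludes, for example, every dataset with positive inputs. Without the skip connection, they exhibit suboptimal KKT points, including one that costs $11/6$ times the optimum, but they give no upper bound. Three questions remain.

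1. What happens on an arbitrary dataset?
2. Is the benign landscape peculiar to piecewise-affine networks?
3. How suboptimal can a KKT point be when part or all of the skip connection is removed?

Our contributions are as follows.

- **All datasets.** With a skip connection, every KKT point of a ReLU network is a minimizer. We give the penalized-bias minimizer explicitly, together with a necessary and sufficient condition for it to have the shape found by Drabik et al.
- **All degrees.** For the $d$-th power of the ReLU, $d\ge2$, with a polynomial skip connection and $r>d$ label switches, all KKT points are optimal and represent one spline with exactly $r-d$ kinks. When biases are penalized, this requires a range condition, which we show cannot be dropped.
- **Sharp bounds without the skip connection.** If only an output bias is kept and biases are free, the worst-case ratio is 3. If the output bias is removed too, the ratio is unbounded, but on $[-1,1]$ the cost is at most quadratic in the optimum. This order is attained.

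These results have the following implications.

- The uniqueness conjecture of Boursier and Flammarion (2023), which Drabik et al. proved under their assumption, holds for every dataset that is not affinely separable.
- The weak-regularization hypothesis in the landscape result of Drabik et al. for the logistic loss is unnecessary if biases are free or the inputs lie in $[-1,1]$.
- Once its loss is small, gradient flow on such inputs attains a constant times the square of the best normalized margin. The exponent cannot be improved.

Complete proofs are in the appendix.

## 2 Setting

**Networks.** Fix an integer $d\ge1$ and write $\sigma(z)=z_+=\max\{0,z\}$. A network of width $m$ with parameters $\theta=(a_j,w_j,b_j)_{j=1}^m$ computes
$$f(x)=P(x)+\sum_{j=1}^m a_j\,\sigma(w_jx+b_j)^d .$$
The term $P$ is trainable and never penalized. We consider three architectures, in which $P$ is any polynomial of degree at most $d$ (*skip connection*), any constant (*output bias only*), or zero (*no skip connection*). The cost is
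$$N(\theta)=\frac12\sum_{j=1}^m\Big(a_j^2+(w_j^2+\beta b_j^2)^d\Big),$$
where $\beta=1$ if biases are penalized and $\beta=0$ otherwise. For $d=1$ this is ordinary weight decay. For $\beta=0$ it is the regularizer that Parhi and Nowak (2020) matched to the activation $\sigma^d$. We study
$$N^\star=\inf_{m,\theta,P}N(\theta)\quad\text{such that}\quad y_if(x_i)\ge1\ \text{ for all } i\in[n].\tag{Q}$$
A *minimizer* is optimal over all widths. Local minimizers and KKT points refer to a fixed width.

**Functions.** A *kink* of $f$ is a jump point of its $d$-th derivative. The margin is $M(f)=\min_i y_if(x_i)$. An input is *tight* if $f(x_i)=y_i$.

**Datasets.** The inputs are $x_1<\dots<x_n$, with labels $y_i\in\{\pm1\}$. There are $r$ label switches. The $k$-th is between consecutive inputs $u_k<v_k$, and its gap has length $\delta_k=v_k-u_k$. The switches divide the data into same-label *segments* $0,\dots,r$.

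Let $h_k$ be the affine function through the two data points of the $k$-th switch. Then $h_k$ and $h_{k+1}$ meet at a point $q_k\in[v_k,u_{k+1}]$. The assumption of Drabik et al., which we do not make, is
$$r\ge3\quad\text{and}\quad u_2<0<v_{r-1}.\tag{A}$$

## 3 Main results

Our first theorem extends the main theorem of Drabik et al. to all datasets and to higher degrees.

**Theorem 1.** *Consider (Q) with the skip connection. If both $d\ge2$ and $\beta=1$, suppose that $x_1x_n\ge-1$. Then all of the following hold.*

*(i) Every KKT point, of any width, is a minimizer.*

*(ii) If $r>d$ and $(d,\beta)\ne(1,0)$, there is a unique minimizer in function space. It has exactly $r-d$ kinks, the fewest possible for a positive margin.*

*(iii) If $d=\beta=1$ and $r\ge2$, the pieces of this minimizer are $h_1,\dots,h_r$, with two exceptions:*

- ***(left clipping)*** *if $1+u_1q_1<0$, the first piece is the line that agrees with $h_1$ at $u_1$ and meets $h_2$ at $-1/u_1$;*
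- ***(right clipping)*** *if $1+v_rq_{r-1}<0$, the last piece is the line that agrees with $h_r$ at $v_r$ and meets $h_{r-1}$ at $-1/v_r$.*

The penalized-bias minimizer thus has the shape found by Drabik et al. exactly when neither clipping occurs, which (A) guarantees. Clipping does occur: for the dataset $(-1,1),(2,-1),(3,1),(4,-1)$, the first kink is at $1$, strictly inside a gap.

The condition $x_1x_n\ge-1$ holds for inputs in $[-1,1]$ and for inputs of one sign. Without it, part (ii) fails for $d=2$ (Appendix E).

*Proof sketch.* The KKT multipliers define a compactly supported spline $\varphi$. The classifier needs $r-d$ kinks of alternating signs, and each forces a critical point of a normalization of $\varphi$. By Rolle's theorem, $r$ label switches leave no room for other critical values. The kinks therefore sit at the extrema, and $\varphi$ certifies global optimality. For $d=1$ and an unrestricted range, we instead distribute the multipliers among the affine pieces of the classifier and solve the KKT equations. ∎

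Our second theorem replaces exact optimality by sharp approximate optimality when the skip connection is incomplete.

**Theorem 2.** *Let $d=1$ and $r\ge3$.*

*(i) With an output bias only and $\beta=0$, every KKT point satisfies $N\le3N^\star$. For every $\varepsilon>0$, some dataset has local minimizers of every width $m\ge3$ with $N>(3-\varepsilon)N^\star$.*

*(ii) With no skip connection, either value of $\beta$, and inputs in $[-1,1]$, every KKT point satisfies*
$$N\le22\,(N^\star)^2 .$$
*There are such datasets, with six points and arbitrarily large $N^\star$, that have local minimizers of every width $m\ge4$ with $N\ge(N^\star)^2/338$.*

*The datasets in both lower bounds satisfy (A).*

*Proof sketch.* The skip connection would force two moments of the multipliers to vanish. If these moments are small, they bound the cost directly. If they are large, all but at most one of the pieces separating convex from concave stretches are among the $h_k$, and the cost is again small. For the quadratic lower bound, we trap two neurons in an interval of length $O(\delta)$ and make them produce a line of slope $-2/\delta$ whose zero is far away. ∎

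The arguments also give results about training.

**Corollary 1.**

*(i) Suppose the skip connection is present, $d\ge1$, and $\beta x_1x_n\ge-1$. Let $\ell$ be convex, differentiable, and nonincreasing. For every $\lambda>0$, every positive-margin Clarke stationary point of $\frac1n\sum_i\ell(y_if(x_i))+\lambda N(\theta)$ is a global minimizer over all widths.*

*(ii) In the setting of Theorem 2(ii), let $\gamma(\theta)=M(f)/\|\theta\|_2^2$, and let $\gamma^\star$ be its supremum over all widths. If gradient flow on $\sum_i\log(1+e^{-y_if(x_i)})$ reaches a loss below $\log2$, then*
$$\liminf_{t\to\infty}\gamma(\theta(t))\ge(\gamma^\star)^2/11 .$$
*There are datasets with arbitrarily small $\gamma^\star$ on which $\gamma(\theta(t))\le676(\gamma^\star)^2$ for all $t$, for a nonempty open set of width-four initializations with loss below $\log 2$.*

## 4 Discussion

The closest work is Drabik et al. (2026), whose setting and questions we adopt. They already observe that their sign condition is unnecessary for unpenalized biases. Thus the case $d=1$, $\beta=0$, $r\ge3$ of Theorem 1(i) is theirs, as is the case $d=1$ of the whole theorem under (A). For $d=\beta=1$, the optimal sparsity of global minimizers is due to Boursier and Flammarion (2023, Corollary 1). Drabik et al. construct a descent direction for each geometric defect, whereas we work with the multipliers.

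Savarese et al. (2019) related weight decay to total variation, and Parhi and Nowak (2020) extended this to power activations with polynomial skip connections. The representer theorem of Unser et al. (2017) provides optimal splines with at most $n-d-1$ knots. For classification, Theorem 1 gives the exact number $r-d$, uniqueness, and optimality of all KKT points. Dual certificates are a standard tool in this area (Debarre et al., 2022; Del Grande et al., 2026). Our zero count is a form of the classical variation-diminishing property of splines (Karlin, 1968). The new step is that, for a correct classifier, the counts for the classifier and for the certificate meet exactly.

Without a skip connection, Safran et al. (2022) bounded the number of linear regions of univariate KKT points, and we borrow their idea of comparing the KKT equations of neighboring neurons. Counting regions does not control the norm: our quadratic examples have the fewest kinks possible. Suboptimal KKT points in other settings appear in Vardi et al. (2022) and Telgarsky (2022). Our local-minimality test adapts an argument of Vardi et al. for networks with nonzero preactivations.

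## 5 Conclusion

Global optimality with a skip connection holds for ReLU networks on every univariate dataset, and extends to splines of every degree. For ReLU networks with free biases, removing the linear term costs a factor of at most three, and removing the constant term as well can square the cost. We have not optimized the constants in the quadratic bounds. Analogues of Theorem 2 for $d\ge2$ remain open.

# Appendix

## A Background on KKT points

Put $z_i=(x_i,1)$, $\rho(t)=\sqrt{1+\beta t^2}$, and $T_p(t)=(1+\beta pt)/\rho(p)$. By Cauchy–Schwarz,
$$-\rho(t)<T_p(t)\le\rho(t),\qquad T_p(p)=\rho(p).\tag{1}$$
A neuron with $w\ne0$ equals $c\,(x-p)_+^d$ up to a polynomial of degree at most $d$. Here $p=-b/w$ is its kink and $c=a|w|^d(\operatorname{sgn}w)^{d+1}$. Its cost is at least $|c|\rho(p)^d$, with equality when it is *balanced*, meaning $a^2=(w^2+\beta b^2)^d$. When $c\neq0$, rescaling achieves balance.

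We use the Clarke subdifferential. A feasible network is a KKT point if there are $\mu_i\ge0$, vanishing at inputs that are not tight, such that $\nu_i=\mu_iy_i$ satisfies
$$\sum_i\nu_iP(x_i)=0\quad\text{for every admissible }P,\tag{K0}$$
$$a_j=\sum_i\nu_i\,\sigma(w_jx_i+b_j)^d,\tag{K1}$$
$$(w_j^2+\beta b_j^2)^{d-1}(w_j,\beta b_j)=a_j\sum_i\nu_i\,\xi_{ij}\,(w_jx_i+b_j)^{d-1}z_i.\tag{K2}$$
Here $0^0=1$, and $\xi_{ij}\in[0,1]$ equals $1$ or $0$ when $w_jx_i+b_j$ is positive or negative, respectively.

Pairing (K2) with $(w_j,b_j)$ and using (K1) shows that every neuron is balanced. Neurons with $a_j=0$ thus have no cost and no output, and we delete them. The others have $w_j\ne0$ if $\beta=0$. The same holds if constants are admissible, by (K0) and (K1). Moreover,
$$N=\sum_ja_j^2=\sum_i\nu_if(x_i)=\sum_i\mu_i,\tag{2}$$
where only the last equality uses tightness.

The first lemma follows Drabik et al. (2026, Lemmas 2 and 16).

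**Lemma 1.** *Every local minimizer of (Q) is a KKT point. With the skip connection and $r>d$, the minimum at each feasible width is attained.*

*Proof.* Scaling up $P$ and all the $a_j$ increases every $y_if(x_i)$ at a positive rate. Hence the multiplier of the objective in the Fritz John conditions (Clarke, 1983, Theorem 6.1.1) is nonzero, which proves the first claim.

For the second, take a minimizing sequence. Absorb into $P$ each neuron that has no kink in $[x_1,x_n]$, and set its parameters to zero. This preserves the outputs on the data and makes $\theta$ bounded.

If $P$ were unbounded, normalization would give a nonzero polynomial of degree at most $d$ with weakly alternating signs at $d+2$ inputs. Its divided difference on these inputs is zero and is a sum of terms of one sign. So the polynomial vanishes at all $d+2$ inputs, which is impossible. Compactness finishes the proof. ∎

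Feasible widths exist, since $1,(x-x_1)_+^d,\dots,(x-x_{n-1})_+^d$ interpolate arbitrary values on the inputs.

**Lemma 2.** *Let $r>d$. If $f=P+\sum_jc_j(x-p_j)_+^d$ has positive margin and $\deg P\le d$, then there are $r-d$ terms with strictly increasing $p_j$ and nonzero $c_j$ of alternating signs.*

*Proof.* The function $f$ has alternating signs at $r+1$ points. Apply the mean value inequality $d$ times. The step function $f^{(d)}$ then has alternating signs at $r+1-d$ continuity points, so it has alternating jumps between them. ∎

With the skip connection and $r\le d$, some admissible $P$ has $y_iP(x_i)>0$ for all $i$. Then (K0) gives $\nu=0$ and (2) gives $N=0$. This proves Theorem 1 for $r\le d$.

## B Proofs for higher degrees and regularized losses

Say that a piecewise polynomial $\psi$ *vanishes at* $t$ if $0$ lies weakly between $\psi(t-)$ and $\psi(t+)$. Say that it *has $K$ humps* if it is nonzero at continuity points $t_1<\dots<t_K$ and vanishes somewhere between each two consecutive ones. We read $(z)_+^0$ as the indicator of $z>0$.

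**Lemma 3.** *Let $\kappa\ge0$ be an integer. Suppose $\omega_iy_i\ge0$ for all $i$ and $\sum_i\omega_ix_i^l=0$ for $0\le l\le\kappa$. If $\psi(t)=\sum_i\omega_i(x_i-t)_+^\kappa$ has $K\ge1$ humps, then $K+\kappa\le r$.*

*Proof.* The function $\psi$ is zero outside $[x_1,x_n]$. So the points $t_l$ lie inside $K$ closed intervals with disjoint interiors, at whose endpoints $\psi$ vanishes.

If $\kappa=0$, each interval contains jumps of both signs. It therefore contains inputs of both labels, and hence a whole gap. Thus $K\le r$.

If $\kappa\ge1$, then $\psi$ is continuous, so $\psi'$ takes both signs inside each interval and vanishes between them. Hence $\psi'$ has $K+1$ humps, and induction applies. ∎

**Lemma 4.** *Suppose the skip connection is present, $r>d$, and $\beta x_1x_n\ge-1$. Suppose a positive-margin network satisfies (K0)–(K2) with $\nu_iy_i\ge0$. Then*
$$\varphi(t)=\sum_i\nu_i(x_i-t)_+^d$$
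*has $r-d$ humps and satisfies $|\varphi|\le\rho^d$. If $d\ge2$, equality holds at exactly $r-d$ points.*

*Proof.* Consider a neuron with kink $p$ and coefficient $c$. By (K0) and (K1), $a=|w|^d(\operatorname{sgn}w)^{d+1}\varphi(p)$. Balance then gives
$$\varphi(p)=\operatorname{sgn}(c)\,\rho(p)^d.$$
Call the components of $\{\varphi\ne0\}\subseteq(x_1,x_n)$ *lobes*. By Lemma 2, at least $r-d$ lobes contain the kink of a neuron. By Lemma 3, there are at most $r-d$ lobes. So there are exactly $r-d$, and each contains such a kink.

Fix a lobe $\Lambda$ and a neuron $j$ with kink $p\in\Lambda$. Since $x_1<p<x_n$ and $\beta x_1x_n\ge-1$, the function $T_p$ is positive on $[x_1,x_n]$. On that interval let $F=\varphi/T_p^d$. We have $\frac{\partial}{\partial t}\frac{x-t}{T_p(t)}=-\frac{T_p(x)}{T_p(t)^2}$, and so
$$F'=-\frac{d\,\psi}{T_p^{d+1}},\qquad\psi(t)=\sum_i\nu_iT_p(x_i)(x_i-t)_+^{d-1}.$$
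The coefficients $\nu_iT_p(x_i)$ satisfy the hypotheses of Lemma 3 with $\kappa=d-1$. Thus $\psi$ has at most $r-d+1$ humps.

Call a point of a lobe *critical* if $\psi$ vanishes there. A maximizer of $|F|$ on any lobe is critical. So is $p$. Indeed, pairing (K2) with $(\beta p,1)$ gives
$$\sum_i\nu_i\xi_{ij}T_p(x_i)(x_i-p)^{d-1}=0,$$
and by (K0) the same holds with $1-\xi_{ij}$ in place of $\xi_{ij}$. According to the sign of $w_j$, one of these two sums lies between $\psi(p-)$ and $\psi(p+)$.

We claim that $F$ is constant between any two critical points of $\Lambda$. Otherwise, take these two points and one critical point from every other lobe. They cut $[x_1,x_n]$ into $r-d+2$ intervals, on each of which $F$ is nonconstant. This gives $\psi$ too many humps.

It follows that $|F|\le|F(p)|=1$ on $\Lambda$, and hence $|\varphi|\le T_p^d\le\rho^d$ there.

It remains to show that $p$ is the only point of equality in $\Lambda$ when $d\ge2$. If $\beta=1$, this holds because $T_p<\rho$ away from $p$. If $\beta=0$, a second point of equality would be critical, so $\psi$ would be zero on an open interval $I\subset\Lambda$ containing no input. The parts of $\nu$ on the two sides of $I$ would then each annihilate all polynomials of degree at most $d-1$.

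Now $\psi=-\varphi'/d$ has $r-d+1$ humps, with at least one on each side of $I$. Applying Lemma 3 to the two parts of the dataset gives
$$r\ge(r-d+1)+2(d-1)>r,$$
a contradiction. ∎

Under the hypotheses of Lemma 4, every network $\tilde f$ of any width satisfies
$$\sum_i\nu_i\tilde f(x_i)=\sum_j\tilde c_j\varphi(\tilde p_j)\le\sum_j|\tilde c_j|\rho(\tilde p_j)^d\le\tilde N,\tag{3}$$
where the sums over $j$ omit neurons with $\tilde w_j=0$.

*Proof of Theorem 1 for $d\ge2$.* Let $r>d$ and take a KKT point. For every feasible $\tilde f$, equations (2) and (3) give
$$N=\sum_i\mu_i\le\sum_i\nu_i\tilde f(x_i)\le\tilde N.$$
This proves (i), and by Lemma 1 a minimizer exists.

Fix its multipliers. For any minimizer, all these inequalities are equalities. So it is tight on the support of $\nu$, and its kinks are among the $r-d$ points where $|\varphi|=\rho^d$. Since $\varphi$ has $r-d$ humps, Lemma 3 shows that the support of $\nu$, viewed as a dataset, has $r$ switches.

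Let $f$ and $\tilde f$ be minimizers. For every real $t$, the spline $f+t(\tilde f-f)$ equals $y_i$ on that support. By Lemma 2, none of its $r-d$ kink coefficients is zero. These coefficients are affine in $t$, so they are constant. Hence $\tilde f-f$ is a polynomial of degree at most $d$ with at least $r+1$ zeros, and $\tilde f=f$. Lemma 2 also shows that $r-d$ kinks is the minimum. ∎

*Proof of Corollary 1(i).* By the Clarke sum and chain rules, a stationary point satisfies (K0)–(K2) with $\mu_i=-\ell'(y_if(x_i))/(n\lambda)\ge0$. So (3) holds; if $r\le d$, this is because $\nu=0$. By convexity of $\ell$, the objective at any $\tilde f$ exceeds that at $f$ by at least
$$\lambda\Big(\tilde N-\sum_i\nu_i\tilde f(x_i)\Big)-\lambda\Big(N-\sum_i\nu_if(x_i)\Big).$$
The first bracket is nonnegative by (3), and the second is zero by (2). ∎

## C Proofs for ReLU networks on arbitrary datasets

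Let $d=1$, and fix a KKT point of any of the three architectures. Put
$$V=(A,B)=\sum_i\nu_iz_i,\qquad e(p)=\frac{(1,-\beta p)}{\rho(p)}.$$
For a neuron with $w_j\ne0$, let $s_j=\operatorname{sgn}a_j=\operatorname{sgn}c_j$. If $w_j>0$, set $o_j=0$ and $\zeta_{ij}=\xi_{ij}$. If $w_j<0$, set $o_j=1$ and $\zeta_{ij}=1-\xi_{ij}$. In both cases $\zeta_{ij}$ is $1$ for $x_i>p_j$ and $0$ for $x_i<p_j$. Condition (K2) becomes
$$G_j:=\sum_i\nu_i\zeta_{ij}z_i=o_jV+s_je(p_j).\tag{4}$$

Number these neurons $1,\dots,m$ by increasing kink, breaking ties at an input $x_i$ by decreasing $\zeta_{ij}$. Add the conventions
$$(p_0,s_0,o_0,\zeta_{i0})=(-\infty,0,1,1),\qquad(p_{m+1},s_{m+1},o_{m+1},\zeta_{i,m+1})=(\infty,0,0,0).$$
Then $G_0=V$ and $G_{m+1}=0$, consistently with (4).

For $0\le j\le m$, *piece $j$* consists of the interval $I_j=[p_j,p_{j+1}]$, possibly a single point, and an affine function $g_j$ equal to $f$ on it. Here $g_0$ is the leftmost affine part of $f$, and $g_j=g_{j-1}+c_j(x-p_j)$. The *weights* of the piece are
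$$\nu_i^j=\nu_i(\zeta_{ij}-\zeta_{i,j+1}).$$
A nonzero weight has sign $y_i$ and sits at a tight input in $I_j$. Also,
$$\sum_j\nu_i^j=\nu_i,\qquad\sum_i\nu_i^jz_i=G_j-G_{j+1}.\tag{5}$$

There are two kinds of pieces.

- A *hugging* piece has weights of both signs. Then $g_j$ takes each of the values $\pm1$ exactly once, and no input lies between these two points. So the weights sit at some $u_k$ and $v_k$, and $g_j=h_k$. Different hugging pieces correspond to different switches, in increasing order.
- Every other piece is *one-signed*. If it has a nonzero weight, then $G_j-G_{j+1}=\Omega(\bar x,1)$, where $\Omega\ne0$ is the total weight and $\bar x\in I_j$ is the barycenter. Two nonzero weights force $g_j$ to be constant. So $\bar x$ always lies in the convex hull of one segment, whose label is $\operatorname{sgn}\Omega$.

A *run* is a maximal block of consecutive neurons with equal $s_j$. A *boundary piece* is one with $s_j\ne s_{j+1}$. If $r\ge2$, Lemma 2 shows that there are $R\ge r-1$ runs. There are $R+1$ boundary pieces, including the two outer pieces.

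**Lemma 5.** *Suppose $s_j=-s_{j+1}\ne0$, and either $o_j=o_{j+1}$ or $V=0$. Then piece $j$ hugs a switch whose left input has label $-s_j$.*

*Proof.* Pairing (5) with $(1,-t)$ gives
$$\sum_i\nu_i^j(x_i-t)=s_j\big(T_{p_j}(t)+T_{p_{j+1}}(t)\big).$$
By (1), the bracket is positive at both ends of $I_j$, and hence throughout it. For a one-signed piece, the left side would vanish somewhere in $I_j$. So the piece hugs some switch $k$. Taking $t=v_k$ shows that the weight at $u_k$ has sign $-s_j$. ∎

*Proof of Theorem 1 for $d=1$.* Here $V=0$, and we may assume $r\ge2$ and $y_1=1$. We show that all KKT points have the same cost. By Lemma 1, that cost is then $N^\star$.

**The runs.** Pair (5) for $j=0$ with $(1,-p_1)$. This gives $\sum_i\nu_i^0(x_i-p_1)=-s_1\rho(p_1)$, so there is a tight input $x^-<p_1$ with label $s_1$. Likewise there is a tight input $x^+>p_m$ with label $s_m$.

If $R\ge2$, Lemma 5 shows that the $R-1$ inner boundary pieces hug distinct switches. The labels of $x^-$ and $x^+$ force one more switch before them and one after. So $R+1\le r$. If $R=1$, then $r=2$.

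In both cases $R=r-1$, and the inner boundary pieces are $h_2,\dots,h_{r-1}$. Also $s_1=1$. For $r\ge3$ this follows from Lemma 5, and for $r=2$ it holds because $f$ cannot be concave. Thus the sign of run $k$ is opposite to the label of segment $k$.

Let $J=(-\infty,v_2]$ if $r\ge3$, and $J=\mathbb R$ if $r=2$. The function $f$ is convex on $J$ and $f(v_1)\le-1$. So it takes the value $1$ at most twice on $J$.

**Unpenalized biases.** If $\beta=0$, the weights of each outer piece sum to zero and are not all zero. So the outer pieces are hugging, and equal $h_1$ and $h_r$. Summing $|c_j|$ over each run gives
$$N=N_0:=\sum_{k=1}^{r-1}\Big(\frac2{\delta_k}+\frac2{\delta_{k+1}}\Big).\tag{6}$$

**Penalized biases: one kink per run.** Let $\beta=1$, and suppose $p_j<p_{j+1}$ within run $k$, of sign $s$. The total weight of piece $j$ is
$$s\Big(\frac{p_{j+1}}{\rho(p_{j+1})}-\frac{p_j}{\rho(p_j)}\Big),$$
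which has sign $s$. So $I_j$ contains a tight input with label $s$.

If $1<k<r-1$, this contradicts $I_j\subseteq[v_k,u_{k+1}]$. If $k=1$, then $f=1$ at three distinct points of $J$: at $x^-$, at this input, and at $v_2$ (if $r\ge3$) or $x^+$ (if $r=2$). This is also impossible, and the last run is symmetric.

Hence all neurons of a run share their kink. In particular, $N=\sum_j|c_j|\rho(p_j)$ is determined by $f$. It remains to determine the outer pieces.

**Penalized biases: the outer pieces.** If piece $0$ is hugging, then $g_0=h_1$. Pairing (5) with $(1,-u_1)$ shows that $-T_{p_1}(u_1)$ is $\delta_1$ times the negative weight at $v_1$. Thus $1+u_1p_1>0$.

If piece $0$ is one-signed, its only weight is at $x^-$, since a second would make $f\equiv1$ on $I_0$. Then $-e(p_1)=\Omega(x^-,1)$ with $\Omega>0$. So $x^-<0<p_1$ and $p_1=-1/x^-$. By convexity, $g_0$ is decreasing, $x^-<v_1$, and $f<1$ on $(x^-,v_1]$. Hence $x^-=u_1$.

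Suppose the piece following the first run is $h_2$, as it is whenever $r\ge3$. In the hugging case $p_1=q_1$, so $1+u_1q_1>0$.

In the one-signed case, convexity gives $g_0(v_1)\le f(v_1)\le-1$, so $g_0\le h_1$ on $[u_1,\infty)$. Then $h_2(p_1)=g_0(p_1)\le h_1(p_1)$, which gives $p_1\le q_1$. Therefore $1+u_1q_1\le0$, and equality implies $g_0=h_1$.

So the first piece is as stated in (iii). The last piece is symmetric, which settles $r\ge3$.

If $r=2$, the outer pieces cannot both be one-signed, since the single kink would be both positive and negative. By the above, three cases remain:

- both are hugging, and $1+u_1q_1>0$ and $1+v_2q_1>0$;
- only the first is one-signed, and $1+u_1q_1\le0$;
- only the last is one-signed, and $1+v_2q_1\le0$.

Since $u_1<q_1<v_2$, these conditions on the dataset are mutually exclusive. So $f$ is again as in (iii).

All KKT points therefore have the same function and the same cost. Together with Lemmas 1 and 2, this proves (i)–(iii). ∎

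## D Upper bounds without the skip connection

We use the following result of Drabik et al. (2026, Lemma 1). If $d=1$ and $r\ge3$, then for either $\beta$, every positive-margin continuous piecewise-affine function has the same minimal cost with and without the skip connection. So $N^\star$ is the same for all three architectures. By (6),
$$N^\star\ge N_0\ge2H,\qquad H:=\sum_{k=1}^r\frac1{\delta_k},$$
and $N^\star=N_0$ when $\beta=0$. We keep the notation of Appendix C.

*Proof of the upper bound in Theorem 2(i).* Here $B=0$, so $G_j=(\alpha_j,0)$ with $\alpha_j=o_jA+s_j$. Every piece has total weight zero. A one-signed piece therefore has no nonzero weights, and $\alpha_j=\alpha_{j+1}$. A piece hugging switch $k$ contributes $2|\alpha_j-\alpha_{j+1}|/\delta_k$ to $N=\sum_i\mu_i$.

Suppose $|A|>2$. Then $s_j\ne s_{j+1}$ implies $\alpha_j\ne\alpha_{j+1}$. So all $R+1\ge r$ boundary pieces are hugging. They must be $h_1,\dots,h_r$, and $N=N_0$ as in (6).

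Suppose $|A|\le2$. Then $|\alpha_j-\alpha_{j+1}|\le4$ for all $j$. A piece hugging the first switch has $\alpha_j=\alpha_0=A$, and one hugging the last has $\alpha_{j+1}=\alpha_{m+1}=0$. For these two, $|\alpha_j-\alpha_{j+1}|\le|A|+1\le3$. Hence
$$N\le\frac6{\delta_1}+\sum_{1<k<r}\frac8{\delta_k}+\frac6{\delta_r}\le3N_0.\qquad∎$$

*Proof of the upper bound in Theorem 2(ii).* It suffices to show $N\le88H^2$. Since $\sum_k\delta_k\le2$, we have $H\ge r^2/2\ge9/2$. Write $\|\cdot\|$ for the maximum norm. By (4),
$$\|G_j\|\le\|V\|+1,\qquad\|G_j-G_{j+1}\|\le\|V\|+2.$$

**Case $\|V\|\le9H$.** For $k\in[r]$ let $W_k=\sum_{x_i\ge v_k}\nu_i$, and put $W_0=B$ and $W_{r+1}=0$. By (2),
$$N=\sum_{k=0}^r|W_k-W_{k+1}|\le|B|+2\sum_{k=1}^r|W_k|.$$
Fix $k\in[r]$, and choose $t\in(u_k,v_k)$ in the interior of some $I_j$. Then $W_k$ is the second coordinate of $G_{j+1}$ plus $\sum_{x_i>t}\nu_i^j$.

Unless piece $j$ hugs switch $k$, it follows that $W_k$ lies between the second coordinates of $G_j$ and $G_{j+1}$. If it does hug switch $k$, the added sum equals $(G_j-G_{j+1})\cdot(1,-u_k)/\delta_k$. In either case,
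$$|W_k|\le\|V\|+1+\frac{2(\|V\|+2)}{\delta_k}\le\frac{4(\|V\|+2)}{\delta_k}.$$
Thus $N\le9(\|V\|+2)H\le9(9H+2)H\le88H^2$.

**Case $\|V\|>9H$.** No neuron has $w_j=0$, since (K1) and (K2) would then give $V=(0,\pm1)$. Call piece $j$ a *reversal* if $\tau_j:=o_j-o_{j+1}$ is nonzero. The signs $\tau_j$ of successive reversals alternate.

*Step 1: at most one reversal is one-signed.* For every reversal, $G_j-G_{j+1}=\tau_jV+E_j$ with $\|E_j\|\le2$. For a one-signed reversal, this vector equals $\Omega(\bar x,1)$ with $|\bar x|\le1$. Hence $|\Omega|\ge\|V\|-2$, and
$$|B|\ge\|V\|-4>8H,\qquad|A-B\bar x|\le4.$$
Two one-signed reversals would therefore have barycenters at distance at most $8/|B|<1/H$. This is less than every $\delta_k$.

On the other hand, $|B|>2$, so the total weight of every reversal has the sign of $\tau_jB$. If the two reversals have opposite $\tau$, their barycenters lie in the hulls of segments with opposite labels. If they have equal $\tau$, a reversal between them contains an input of the opposite label. In both cases a whole gap separates the barycenters, a contradiction.

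*Step 2: hugging pieces and reversals are small.* Let $|g|$ be the sum of the absolute values of the slope and intercept of $g$. Then $|h_k|\le4/\delta_k$. Since $P=0$, summation by parts gives
$$\sum_{j=0}^m\tau_jg_j=g_0+\sum_{j\in[m]:\,o_j=1}c_j(x-p_j)=0.$$
So the one-signed reversal, if there is one, is a signed sum of distinct $h_k$ and has $|g_j|\le4H$. The sum of $|g_j|$ over all hugging pieces and reversals is therefore at most $8H$.

*Step 3: every boundary piece is hugging or a reversal.* For inner boundary pieces this is Lemma 5. If piece $0$ were neither, we would have $-s_1e(p_1)=\Omega(\bar x,1)$, and hence $1+\beta p_1\bar x=0$. Since $-1\le\bar x\le p_1$, this forces $p_1\ge1$. Then $f$ is affine on $[-1,1]$, which is impossible. The last piece is symmetric.

*Step 4: summing over runs.* The function $f$ is neither convex nor concave on $[-1,1]$, so neurons of both signs have kinks in $(-1,1)$. Hence each run has all its kinks at least $-1$, or all at most $1$.

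Let $g$ and $\hat g$ be the boundary pieces around a run. In the first case, $\rho(p_j)\le3+p_j$ throughout the run, so its cost is at most
$$\sum_j|c_j|(3+p_j)=|\hat g(-3)-g(-3)|\le3(|g|+|\hat g|).$$
In the second case, evaluate at $3$ instead. Each boundary piece borders at most two runs. By Steps 2 and 3, $N\le48H\le88H^2$. ∎

## E Counterexamples

**Lemma 6.** *Let $d=1$. Suppose a KKT point has all $a_j,w_j\ne0$, and $a_jy_i<0$ whenever $p_j=x_i$. Then it is a local minimizer, and every larger width has a local minimizer with the same function and cost.*

*Proof.* For nearby parameters,
$$\tilde a_j\nu_i\,\sigma(\tilde w_jx_i+\tilde b_j)\le\tilde a_j\nu_i\,\xi_{ij}(\tilde w_jx_i+\tilde b_j).$$
This is an equality if $p_j\ne x_i$. Otherwise it follows from $\tilde a_j\nu_i\le0$ and $\sigma(z)\ge\xi_{ij}z$.

Sum over $i$ and $j$, and use (K0), (K2), balance, and Cauchy–Schwarz. For a nearby feasible network,
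$$N\le\sum_i\nu_i\tilde f(x_i)\le\sum_j\frac{\tilde a_j}{a_j}(w_j\tilde w_j+\beta b_j\tilde b_j)\le\sum_j|\tilde a_j|\sqrt{\tilde w_j^2+\beta\tilde b_j^2}\le\tilde N.$$
Finally, replacing a neuron by $k$ copies scaled by $1/\sqrt k$ preserves the hypotheses, the function, and the cost. ∎

*Proof of the lower bound in Theorem 2(i).* For $S>0$, take the following data and signed multipliers.

| $x_i$ | $-2-3/S$ | $-2-1/S$ | $-1$ | $1$ | $3$ | $5$ |
|---|---|---|---|---|---|---|
| $y_i$ | $1$ | $-1$ | $-1$ | $1$ | $1$ | $-1$ |
| $\nu_i$ | $3S/2$ | $-3S/2$ | $-1$ | $1$ | $1/2$ | $-1/2$ |

Realize
$$f(x)=(S+1)(x+2)_++S(2-x)_+-(S+2)(x-2)_+-4S-2$$
by three balanced neurons and an output bias. All six inputs are tight.

The sums of $\nu_iz_i$ over the three consecutive pairs of inputs are $(-3,0)$, $(2,0)$, and $(-1,0)$. So (K0) holds. The sums over the active inputs of the three neurons are $(1,0)$, $(-1,0)$, and $(-1,0)$, as (K2) requires. Condition (K1) follows from (K2) and balance.

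No kink is at an input, so Lemma 6 applies. We have $N=3S+3$, whereas $N^\star=S+3$ by (6). The ratio tends to $3$ as $S\to\infty$. ∎

*Proof of the lower bound in Theorem 2(ii).* For $0<\delta\le1/4$, take labels $y_i=(-1)^{i-1}$ at the inputs
$$-1,\quad-1+\delta,\quad-1+2\delta,\quad-1+3\delta,\quad1-\delta,\quad1.$$
Then $12/\delta\le N_0\le13/\delta$. The function with pieces $h_1,\dots,h_5$ has its kinks in $[-1,1]$, so
$$12/\delta\le N^\star\le13\sqrt2/\delta.$$

**An isolated class of networks.** Let $U$ be the open set of width-four networks with positive margin. For each of them there are points $t_k\in(x_k,x_{k+1})$, $k\in[5]$, with $(-1)^kf'(t_k)\ge2M(f)/\delta_k$. So each interval $(t_k,t_{k+1})$ contains the kink $p_k$ of exactly one neuron, and that neuron has sign $-y_{k+1}$. The only input that $p_k$ can equal is $x_{k+1}$.

In particular, throughout $U$ all $a_j$ and $w_j$ are nonzero and the kinks are distinct. Let $C\subseteq U$ consist of the networks whose hidden weights, in the order of their kinks, have signs $+,+,-,-$. Then $C$ is both open and closed in $U$.

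**The class contains a feasible network.** Let
$$g(x)=1-\frac{4-5\delta}{3\delta^2}(x+1).$$
Its slope is at most $-2/\delta$, and $(g+h_5)(x_4)=-1$. The pieces $g,\ h_2,\ g+h_5,\ h_4,\ h_5$ therefore join at points
$$p_1\in(x_1,x_2],\qquad p_2\in[x_3,x_4),\qquad p_3=x_4,\qquad p_4=x_5.$$
The resulting function passes through all six data points. Take four neurons with these kinks and slope changes, oriented as in $C$. The leftmost piece of their sum is $(g+h_5)-h_5=g$, so they represent this function exactly.

**Every network in the class is expensive.** In $C$, the rightmost piece is $\hat g=c_1(x-p_1)+c_2(x-p_2)$, with $p_1,p_2\in(-1,-1+3\delta)$. Its slope is at most $-2M(f)/\delta$. Since $f$ is concave on $[t_4,\infty)$, we have $\hat g(x_5)\ge f(x_5)>0$. Therefore
$$\frac{3M(f)}\delta\le\hat g(-1)\le3\delta(|c_1|+|c_2|)\le3\delta N.\tag{7}$$
Every feasible network in $C$ thus has $N\ge1/\delta^2\ge(N^\star)^2/338$.

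The feasible part of $C$ is closed. The sublevel sets of $N$ on it are bounded, because $|b_j|\le|w_j|$. So $N$ attains its minimum there. Since $C$ is open, this point is a local minimizer of (Q), and hence a KKT point by Lemma 1. It satisfies the hypotheses of Lemma 6, which supplies all larger widths. ∎

*Proof of Corollary 1(ii).* Take $\beta=1$, so that $\gamma^\star=1/(2N^\star)$. Lyu and Li (2020) prove that, once the loss is below $\log2$, every limit point of $\theta(t)/\|\theta(t)\|_2$ is a positive multiple of a KKT point of (Q). The function $\gamma$ is continuous and scale invariant. At such a point, Theorem 2(ii) gives
$$\gamma\ge\frac1{2N}\ge\frac1{44(N^\star)^2}=\frac{(\gamma^\star)^2}{11}.$$

For the second claim, use the preceding dataset and start in $C$ with loss below $\log2$. These initializations form an open set, which is nonempty by scaling. The loss does not increase, so the trajectory stays in $U$, and hence in $C$. By (7), $\gamma\le\delta^2/2\le676(\gamma^\star)^2$ at all times. ∎

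**Proposition 1.** *For $d=2$ and $\beta=1$, Theorem 1(ii) fails if the condition $x_1x_n\ge-1$ is omitted.*

*Proof.* Let $(x_4,x_5,x_6)=(-3,1,7)$. Let $Q$ be the quadratic for which $Q-\kappa(3x-1)_+^2$ takes the values $1,1,-1$ at these inputs. Its leading coefficient is $\alpha=\frac{13}2(\kappa-\frac1{195})$, and for $\kappa=\frac1{195}$ it is an increasing line. Fix $\kappa$ slightly larger, so that $Q$ is convex with a minimum below $-1$, attained to the left of $-3$.

Choose $p<p'$ to the left of that minimum, with $Q(p)<-1$. For $c$ slightly above $\alpha/2$, let
$$f=Q-\kappa(3x-1)_+^2-c\,(p-x)_+^2-c\,(p'-x)_+^2.$$
Then $f(p)<-1$ and $f'(p)<Q'(p')<0$. On $(-\infty,p]$, the function $f$ is a concave parabola whose maximum tends to infinity as $c\downarrow\alpha/2$. So there are $x_1<x_2<x_3<p$ at which $f$ equals $-1,1,-1$. Put $y_i=f(x_i)$, which gives $r=4$.

Set $(\nu_4,\nu_5,\nu_6)=(\frac15,\frac56,-\frac1{30})$, and for $\{i,j,k\}=\{1,2,3\}$ set
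$$\nu_i=-\frac{1+x_jx_k}{(x_i-x_j)(x_i-x_k)}.$$
Then $\nu_iy_i>0$ for all $i$, and
$$\sum_{i\ge4}\nu_i(x_i-t)^2=1+t^2=-\sum_{i\le3}\nu_i(x_i-t)^2.$$
So (K0) holds. On the five intervals between consecutive inputs, $\varphi$ equals, in order,
$$|\nu_1|(t-x_1)^2,\quad\rho^2-|\nu_3|(x_3-t)^2,\quad\rho^2,\quad\rho^2-\tfrac{(t+3)^2}5=\tfrac{(3t-1)^2}5-\rho^2,\quad-\tfrac{(7-t)^2}{30}.$$
On the first two intervals, $\varphi/\rho^2$ increases from $0$ to $1$. Hence $|\varphi|\le\rho^2$ everywhere, and (3) holds.

Equality holds at $p$, $p'$, and $1/3$, with the signs of the corresponding kink coefficients of $f$. The balanced network for $f$ therefore has cost $\sum_i|\nu_i|$ and is a minimizer. It has $3>r-d$ kinks. ∎
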